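# Simulation lower bounds for shortfall hedging in an incomplete binomial market: only quadratic losses have polynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations of a claim are needed to compute its minimal hedging risk. The market has $N$ dates, one binomial martingale asset and one independent binary factor that is not traded. The claim is bounded and path dependent, and it is accessible only through its values. We consider the worst case over such claims, for arbitrary adaptive randomized algorithms.

Among all convex losses, the minimal expected loss can be computed to accuracy $\varepsilon$ with polynomially many evaluations in $N$ and $1/\varepsilon$, for every bound on the claims, if and only if the loss is a polynomial of degree at most two. For any other loss and a suitable bound on the claims, the exponent of $N$ is at least of order $\log\log(1/\varepsilon)$. The same lower bound holds for every non-degenerate shortfall risk measure. For the power shortfall losses $x_+^p$, $p\ge1$, the exponent is at least of order $\log(1/\varepsilon)$. The entropic loss attains the smaller order, so power losses are strictly harder. No matching upper bound is proved for them.

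**Keywords:** Shortfall risk, quadratic hedging, incomplete market, Bellman function, Monte Carlo simulation, query complexity.

## 1 Introduction

A hedger in an incomplete market must decide how to measure the part of a claim that trading cannot remove. The quadratic criterion [19] reduces the problem to an orthogonal projection, but it penalizes gains as well as losses. One-sided criteria were therefore developed in [5], [6] and [15]. Frikha [8] studies the minimization of the shortfall risk measures of Föllmer and Schied [7] in discrete time. He proves that optimal strategies exist without a Markov assumption. In Markov models he computes them by stochastic approximation, Monte Carlo simulation and quantization. His examples use the exponential loss and the losses $x_+^p$ for $p=2,3,4$. The latter require a grid for the wealth, while the former does not [8, Remark 3.2].

This raises two questions. Can a better simulation method make some shortfall criterion as tractable as the quadratic one? Is the extra difficulty of power losses intrinsic, or is it a feature of the scheme?

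Several upper bounds are known for related problems. The standard bound for scenario trees is exponential in the number of stages [20], and this cannot be much improved for that method [18]. Multilevel estimators bring the cost of nested expectations close to $\varepsilon^{-2}$ for a fixed number of stages [21]. At fixed accuracy, the exponential dependence on the horizon can be removed for optimal stopping [10] and for a class of convex programs [22]. Lower bounds valid for all algorithms are known for Markov decision processes [2], [13]. They hide a reward in a state to which the controller can steer, whereas a hedger has no influence on the scenario. We know of no superpolynomial lower bound in the literature for the simulation cost of frictionless hedging.

We prove two such bounds. Both are worst-case bounds over bounded claims, in a binomial market that is fully known to the algorithm.

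The first is a classification (Theorem 3.3). For every convex loss other than a polynomial of degree at most two, and for $N\ge Ck$, accuracy $\exp(-C2^k)$ requires
$$\Big(\frac{N}{Ck}\Big)^{k/4}$$
evaluations of the claim. The constant $C$ and the bound on the claims depend only on the loss, and no smoothness is assumed.

The second concerns power losses (Theorem 3.4). For them the same cost is already incurred at accuracy $c\,2^{-(p+2)k}$. A similar bound applies to procedures with bounded gains that are only asked to trade well, even when a hedge without any shortfall exists. As a benchmark we analyze policy iteration for the exponential loss (Proposition 3.5). That method is classical [17], [11], and we include it only to show that the first bound has the right order and that the two families of losses differ.

Our examples are pairs of claims that differ in whether a hidden random walk is driven by the traded or by the non-traded noise. The sensitivity of hedging to the flow of information is well known [1], and the nesting of such differences recalls the hierarchy of Hoover and Keisler [12]. To multiply costs across levels, we answer queries without reading a hidden bit for as long as possible. This device comes from the composition theorems of query complexity [4], [9]; see also [3].

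Section 2 constructs the claims and compares their Bellman functions. Section 3 shows that they are hard to distinguish and proves the main theorems. Section 4 returns to the losses used in [8]. The benchmark is proved in the appendix.

## 2 Theoretical aspects: nested claims and their Bellman functions

### 2.1 Problem formulation

Let $\Omega_N=(\{-1,1\}^2)^N$ carry the uniform probability, with coordinates $(\xi_t,\zeta_t)_{1\le t\le N}$ and natural filtration $(\mathcal F_t)$. The traded asset satisfies $S_t=S_{t-1}(1+\sigma\xi_t)$, where $S_0>0$ and $0<\sigma<1$. The factor $\zeta$ is observed but not traded. The gains of self-financed strategies are the variables
$$G=\sum_{t=1}^N\vartheta_t\xi_t,\qquad \vartheta\ \text{predictable}.$$

A claim is a function $H:\Omega_N\to\mathbb R$. For a convex loss $l:\mathbb R\to\mathbb R$, and with the signs of [8], its Bellman function is
$$\varphi_H(x)=\inf_G\mathbb E\,[\,l(x-H+G)\,].$$
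This function is convex and lies between $l(x-\mathbb EH)$ and $\mathbb E\,l(x-H)$. Hence, for $|H|\le B$, it is locally Lipschitz with constants independent of $H$ and $N$.

Statements about risk measures use the following condition.

**Assumption 2.1.** *The loss $l$ is convex, nonnegative, nondecreasing and nonconstant, and $l(x_0)>\inf l$.*

The shortfall risk is then $\rho(X)=\inf\{y:\mathbb E\,l(-X-y)\le l(x_0)\}$. The function $\varphi_H$ tends to $\inf l$ at $-\infty$ and to $+\infty$ at $+\infty$, and it is strictly increasing wherever it exceeds $\inf l$. The minimal risk $\rho^*(H)=\inf_G\rho(H-G)$ is therefore the unique solution $y$ of
$$\varphi_H(-y)=l(x_0). \tag{1}$$
This is the two-step reduction of [8, Proposition 2.1].

An *algorithm* evaluates $H$ at paths of its choice. It may be adaptive and randomized, and all other computation is free. Fix $B>0$. Let $Q_{\rm loss}(N,\varepsilon)$ be the least $q$ for which some algorithm, for every claim with $|H|\le B$, makes at most $q$ evaluations and estimates $\varphi_H(0)$ within $\varepsilon$ with probability at least $2/3$. Define $Q_{\rm risk}(N,\varepsilon)$ in the same way for $\rho^*(H)$. This covers nested and multilevel simulation, stochastic approximation, regression and quantization, as long as the claim enters only through its values.

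**Remark 2.1.** Suppose that, for each $t$, the conditional law of a variable $Y$ given $\mathcal F_t$ does not depend on $\xi_t$. Then $\mathbb E[G\mid Y]=0$ for every gain $G$, because
$$\mathbb E[\vartheta_t\xi_t\mathbf 1_{\{Y=y\}}]=\mathbb E\big[\vartheta_t\xi_t\,\mathbb P(Y=y\mid\mathcal F_t)\big]=0.$$
By Jensen's inequality, trading cannot reduce the expectation of a convex function of wealth that is selected by $Y$. For the same reason, appending unused dates leaves a Bellman function unchanged.

### 2.2 A recursive construction

Fix $w=2^r\ge4$ and put $n=4w^2$. Let $X=\eta_1+\dots+\eta_n$ be a sum of independent fair signs. Each value of $X$ has probability at most $n^{-1/2}$, and at most $w$ values lie in $(-w,w)$. Hence
$$\mathbb P(X\le0)\ge\tfrac12,\qquad \mathbb P(X\ge w)\ge\tfrac14. \tag{2}$$
Set $\psi=\min(1,X_+/w)$ and $\alpha=\mathbb E\psi\ge1/4$.

We define two laws $P_0^i,P_1^i$ on claims for every $i\ge0$. At level $0$ they are point masses at two one-period claims $H_0,H_1$, chosen later. To pass from level $i$ to level $i+1$, we add a block of $n+r\le5w^2$ dates at the beginning.

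A *cell* of the block is a pair $v=(\omega,z)$, where $\omega\in\Omega_n$ is the history of the first $n$ dates and $z=(\zeta_{n+1},\dots,\zeta_{n+r})$. For $b\in\{0,1\}$, a claim with law $P_b^{i+1}$ is drawn as follows.

1. Draw a fair sign $s(u)$ for each history $u$ of length less than $n$. Draw a uniform bijection $\pi_\omega:\{-1,1\}^r\to\{1,\dots,w\}$ for each $\omega\in\Omega_n$. All these draws are independent.

2. Put
$$X_0(\omega)=\sum_{t=1}^n s(\omega_{<t})\,\xi_t,\qquad X_1(\omega)=\sum_{t=1}^n s(\omega_{<t})\,\zeta_t .$$
The *type* of the cell $v=(\omega,z)$ is $b_v=\mathbf 1\{\pi_\omega(z)\le X_b(\omega)\}$.

3. Draw independent claims $H_v$ with laws $P^i_{b_v}$. If the block ends in the cell $v$, pay $H_v$ evaluated on the remaining dates.

These draws only select the claim. Its Bellman function is computed with the draws held fixed.

**Proposition 2.1.** *All claims in the support of $P_b^i$ have the same Bellman function $\varphi_b^i$ and the same mean. For $i\ge1$ the mean does not depend on $b$. Moreover,*
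$$\varphi_1^{i+1}=(1-\alpha)\varphi_0^i+\alpha\varphi_1^i, \tag{3}$$
$$\varphi_0^{i+1}(x)=\inf_W\mathbb E\big[(1-\psi)\varphi_0^i(x+W)+\psi\,\varphi_1^i(x+W)\big], \tag{4}$$
*where $W$ ranges over the centered functions of $(\eta_1,\dots,\eta_n)$.*

*Proof.* We use induction on $i$. Fix the draws. The increments $\eta_t$ of $X_b$ are independent fair signs, and the cell reached has type $1$ with conditional probability $\psi$ given $\mathcal F_n$. This proves the statements about means. By dynamic programming, the new Bellman function is
$$\inf_G\mathbb E\,\varphi^i_{b_v}(x+G),$$
where $G$ is a gain over the block.

Let $b=1$. For $t\le n$, the law of $b_v$ given $\mathcal F_t$ is determined by $\eta_1+\dots+\eta_t$, which does not involve $\xi_t$. For $t>n$, the sign $\xi_t$ is not part of the cell. Remark 2.1 gives (3).

Let $b=0$. Every centered function of $\eta$ is a stochastic integral with respect to $\eta$. It is therefore a gain, since $\eta_t=s(\omega_{<t})\xi_t$. This proves the inequality $\le$ in (4).

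Conversely, let $G_n$ be the part of a gain $G$ earned up to date $n$. Remark 2.1, applied after that date, gives $\mathbb E[G\mid\mathcal F_n,b_v]=G_n$. By Jensen's inequality the objective is at least
$$\mathbb E\big[(1-\psi)\varphi_0^i(x+G_n)+\psi\,\varphi_1^i(x+G_n)\big].$$
A second application replaces $G_n$ by $W=\mathbb E[G_n\mid\eta]$. $\square$

### 2.3 Separation of the Bellman functions

Write $D^i=\varphi_1^i-\varphi_0^i$. Taking $W=0$ in (4) shows that $D^i\ge0$ for $i\ge1$. We need lower bounds on $D^k$ that do not depend on $w$.

**Proposition 2.2.** *Let $l(x)=x_+^p$ with $p\ge1$, and take $H_0=1$, $H_1=0$. For all $k$ and $w$,*
$$\varphi_0^k(2^{-k})=0,\qquad \varphi_1^k(2^{-k})\ge2^{-(p+2)k},$$
*and the first infimum is attained.*

*Proof.* All Bellman functions are nonnegative, so (3) gives $\varphi_1^k\ge4^{-k}l$. This is the second assertion.

All the claims take values in $\{0,1\}$. From $x=0$, not trading therefore gives zero loss for either type. Assume that zero loss is attainable from $2^{-i}$ for type $0$ at level $i$, as it is for $i=0$. By (2), there is an event $A\subset\{\psi=0\}$ of probability $1/2$ that depends only on $\eta$. Start from $x=2^{-i-1}$, and take $W=x$ on $A$ and $W=-x$ elsewhere. On $A$ we reach $2^{-i}$ in a cell of type $0$. Elsewhere we reach $0$. Zero loss is attainable in both cases. $\square$

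For a general loss, we show that any variation of $D^i$ produces a gap at the next level.

**Lemma 2.3.** *Let $I$ be a compact interval of length $|I|>0$. Suppose that $\varphi_0^i$ and $\varphi_1^i$ are $\Lambda$-Lipschitz on $I+[-|I|,|I|]$. If $\max_I D^i-\min_I D^i\ge\delta>0$, then*
$$\max_I D^{i+1}\ge\frac{\delta^2}{64\Lambda|I|}.$$

*Proof.* There are $a<a'$ in $I$ and an ordering $(f,g)$ of the two Bellman functions such that
$$(f-g)(a')-(f-g)(a)\ge\delta .$$
In particular $\delta\le2\Lambda(a'-a)$. Put $J=\lceil4\Lambda(a'-a)/\delta\rceil$ and $h=(a'-a)/J$. Then $J\le8\Lambda|I|/\delta$ and $2\Lambda h\le\delta/2$.

Consider
$$\Gamma(x)=f(x)-f(x-h)-g(x+h)+g(x).$$
Its sum over the points $a+jh$, $1\le j\le J$, equals
$$f(a')-f(a)-g(a'+h)+g(a+h)\ \ge\ \delta-2\Lambda h\ \ge\ \delta/2 .$$
So $\Gamma(x)\ge\delta^2/(16\Lambda|I|)$ at one of these points.

By (2), each of the events $\{\psi=0\}$ and $\{\psi=1\}$ contains an event of probability exactly $1/4$. Let $W=-h$ on the one where the continuation is $f$, let $W=h$ on the one where it is $g$, and let $W=0$ elsewhere. Then (3) and (4) give $D^{i+1}(x)\ge\Gamma(x)/4$. $\square$

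To iterate the lemma, the new gap must again be nonconstant. For a quadratic loss, $D^1$ is constant and $D^2=0$. The next result shows that this is the only obstruction.

**Proposition 2.4.** *Let $l$ be convex and not a polynomial of degree at most two. There are claims $H_0,H_1$, a compact interval $I$ and a constant $C$, depending only on $l$, such that for all $k\ge1$ and all $w$,*
$$\max_I D^k\ge\exp(-C2^k).$$

*Proof.* *Step 1: an initial pair.* Let $l'$ be the right derivative and let $t>0$. The number $y=\frac12(l'(-t)+l'(t))$ is a subgradient of $l$ at some point $-h(t)\in[-t,t]$. Take $H_0=h(t)$ and $H_1=t\zeta_1$. By Remark 2.1,
$$\varphi_0^0(x)=l(x-h(t)),\qquad \varphi_1^0(x)=\tfrac12l(x-t)+\tfrac12l(x+t).$$
These functions have the common subgradient $y$ at $0$.

*Step 2: the case where $D^0$ is nonconstant for some $t$.* Fix such a $t$, and a compact interval $I\ni0$ on which $D^0$ is nonconstant. Suppose that $y$ is a subgradient at $0$ of both functions of level $i$. Since $\mathbb EW=0$, formulas (3) and (4) give
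$$\varphi_1^{i+1}(0)+yx\ \le\ \varphi_0^{i+1}(x)\ \le\ \varphi_1^{i+1}(x)\qquad\text{for all }x.$$
Thus $D^{i+1}(0)=0$, and $y$ is again a common subgradient at $0$. By induction, the oscillation $\delta_i$ of $D^i$ on $I$ equals $\max_ID^i$ for every $i\ge1$.

All the claims are bounded by $t$, so one Lipschitz constant serves for every $i$ and $w$. Lemma 2.3 gives $\delta_{i+1}\ge c\,\delta_i^2$ for some $c\in(0,1]$. Hence $c\,\delta_k\ge(c\,\delta_0)^{2^k}$, which is the required bound.

*Step 3: the remaining losses.* Suppose now that $D^0$ is constant for every $t>0$. We use the classical argument for constant risk aversion [16]. If $f$ is the derivative of a mollification of $l$, then
$$\tfrac12f(x-t)+\tfrac12f(x+t)=f(x-h(t)).$$
For each $x$, as $t\to0$, it follows that
$$\tfrac12t^2f''(x)+O(t^3)=-h(t)f'(x)+O(h(t)^2).$$
Since $l$ is not affine, $f'>0$ at some point. At that point the expansion shows first that $h(t)=O(t^2)$, and then that $-2h(t)/t^2$ has a limit $\lambda$. Hence $f''=\lambda f'$ everywhere. The number $\lambda$ does not depend on the mollifier, so $l'''=\lambda l''$ in the sense of distributions. The value $\lambda=0$ is excluded by hypothesis. Therefore
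$$l(x)=Ae^{\lambda x}+\mu x+\nu,\qquad A>0,\quad\lambda\ne0.$$

For this loss, every Bellman function has the form $U_He^{\lambda x}+\mu(x-\mathbb EH)+\nu$. Start instead from $H_0=0$ and $H_1=1$, with $I=[0,1]$. Then $D^0$ is nonconstant on $I$. For $i\ge1$ the two means agree, so $D^i$ is a nonnegative multiple of $e^{\lambda x}$. Its oscillation on $I$ is $(1-e^{-|\lambda|})\max_ID^i$. Lemma 2.3 again gives $\delta_{i+1}\ge c\,\delta_i^2$, and we conclude as in Step 2. $\square$

## 3 Computational aspects: the number of evaluations

### 3.1 Concealing the type of a claim

Let $P_0,P_1$ be finitely supported laws on claims. A *responder* is a randomized procedure that answers evaluation queries and has access to a bit $b$. For each $b$, its answers to any algorithm must have the same law as the values of a claim drawn from $P_b$. Until it reads $b$, its behavior does not depend on $b$.

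Let $T$ count the queries up to and including the one at which $b$ is first read. If $b$ is never read, $T$ counts all queries. The pair is *$\gamma$-concealed* if it has a responder such that
$$\mathbb P(b\text{ is read})\le\gamma\,\mathbb ET \tag{5}$$
for every algorithm with a bounded number of queries. Running the interaction with the same random choices for both values of $b$ shows the following: after $q$ queries, the two laws of the algorithm's output are within total variation distance $\gamma q$.

**Proposition 3.1.** *The pair $(P_0^k,P_1^k)$ is $(4/\sqrt w)^k$-concealed.*

*Proof.* At level $0$ the responder reads $b$ at the first query, so (5) holds with $\gamma=1$. Suppose that level $i$ is $\gamma$-concealed.

*Step 1: a responder for level $i+1$.* Attach an independent copy of the level-$i$ responder to each cell, and send each query to the copy of its cell. When the copy at $v=(\omega,z)$ first wants to read its bit, we say that it *requests* $b_v$.

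To serve requests we maintain two partial tables of signs, $s_0$ and $s_1$, and one partial table of the bijections. Follow the path $\omega$. At each history $u$ not met by an earlier request, draw a fresh fair sign $\eta$ and set
$$s_0(u)=\eta\,\xi,\qquad s_1(u)=\eta\,\zeta,$$
where $(\xi,\zeta)$ is the step that $\omega$ takes from $u$. Compute $X_0(\omega)$ from $s_0$ and $X_1(\omega)$ from $s_1$. Next draw $\pi_\omega(z)$ uniformly among the values not yet used by $\pi_\omega$. Return
$$b_v=\mathbf 1\{\pi_\omega(z)\le X_b(\omega)\}.$$
The bit $b$ is read only if its two possible values give different results.

For fixed $b$, each new entry of $s_b$ is a fair sign independent of the past, and the bijections are revealed with their correct conditional laws. The procedure thus samples on demand the objects that define $P_b^{i+1}$. It is a responder.

Stop the interaction when $b$ is first read. Let $J$ be the number of requests made, including any that causes the reading.

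*Step 2: the number of requests.* Fix a cell $v$. Until its copy makes a request, the algorithm and the rest of the responder together act on that copy as a randomized algorithm. By (5), the probability of a request from $v$ is at most $\gamma$ times the expected number of queries sent to $v$. Summing over cells gives
$$\mathbb EJ\le\gamma\,\mathbb ET. \tag{6}$$

*Step 3: the probability of reading.* Consider the $j$-th request, with path $\omega$. The increments of $X_0$ and $X_1$ at a history $u$ agree if $\omega$ leaves $u$ by the same step as the first request that met $u$. Otherwise $u$ is the point at which $\omega$ separates from the path of an earlier request. There are at most $j-1$ such points, so
$$|X_0(\omega)-X_1(\omega)|\le2(j-1).$$

Let $m=\lfloor\sqrt w/2\rfloor$. For $j\le m$, the value $\pi_\omega(z)$ is conditionally uniform on at least $w/2$ integers. The $j$-th request therefore causes a reading with conditional probability at most $4m/w\le2/\sqrt w$. Consequently
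$$\mathbb P(b\text{ is read})\le\frac2{\sqrt w}\sum_{j=1}^m\mathbb P(J\ge j)+\mathbb P(J\ge m+1)\le\frac4{\sqrt w}\,\mathbb EJ .$$
Together with (6), this completes the induction. $\square$

### 3.2 From a gap to a lower bound

**Lemma 3.2.** *Let $|H_0|,|H_1|\le B_0$, $k\ge1$ and $0<\delta\le1$. Suppose that for every $w$ there is a point $x$ with $|x|\le B_0$ and $D^k(x)\ge\delta$.*

*(i) There is an absolute constant $C$ such that, for $B=2B_0$, $N\ge Ck$ and $\varepsilon<\delta/2$,*
$$Q_{\rm loss}(N,\varepsilon)\ge\Big(\frac N{Ck}\Big)^{k/4}. \tag{7}$$

*(ii) Under Assumption 2.1, the bound (7) holds for $Q_{\rm risk}$ when $N\ge Ck$ and $\varepsilon\le c\,\delta$. Here $B,c,C$ depend only on $l,x_0,B_0$.*

*Proof.* Let $w$ be the largest power of two with $5kw^2\le N/2$. For $C$ large enough, $w\ge4$ and the construction fits into $N$ dates. Since $w^2\ge N/(40k)$, we may also assume that $\gamma=(4/\sqrt w)^k$ satisfies
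$$\frac1{3\gamma}\ge\Big(\frac N{Ck}\Big)^{k/4}. \tag{8}$$

(i) Draw $H$ from $P_b^k$ and present the claim $H-x$. Its minimal expected loss is $\varphi_b^k(x)$. An estimate within $\varepsilon$ identifies $b$. The two output laws are thus at total variation distance at least $1/3$, and Proposition 3.1 gives $\gamma q\ge1/3$.

(ii) We move the gap to the level $l(x_0)$. Choose $j\ge1$ so that $\beta=2^{-j}$ satisfies
$$\beta\,l(2B_0)\le\tfrac12\big(l(x_0)-\inf l\big).$$
Since $0\le\varphi_0^k(x)\le l(2B_0)$, the number
$$\frac{l(x_0)-\beta\varphi_0^k(x)}{1-\beta}$$
lies between $\frac12(l(x_0)+\inf l)$ and $2l(x_0)$. It therefore equals $l(a)$ for some $a$ in a compact interval that depends only on $l$ and $x_0$.

Add $j$ dates at the beginning, enlarging $C$ if necessary. Pay $H-x$ if $\zeta_1=\dots=\zeta_j=1$, and pay $-a$ otherwise. By Remark 2.1, the Bellman function of this claim is
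$$\Phi_b(y)=\beta\,\varphi_b^k(y+x)+(1-\beta)\,l(y+a).$$
We have $\Phi_0(0)=l(x_0)$ and $\Phi_1(0)\ge l(x_0)+\beta\delta$. By (1), the minimal risk is $0$ when $b=0$. When $b=1$, it is at least $\min(1,\beta\delta/\Lambda)$, where $\Lambda$ is a uniform Lipschitz constant on $[-1,1]$.

An evaluation of the new claim needs at most one evaluation of $H$, and $a$ does not depend on $b$. The argument of (i) applies. $\square$

### 3.3 The main results

**Theorem 3.3.** *Let $l:\mathbb R\to\mathbb R$ be convex.*

*(i) If $l$ is a polynomial of degree at most two, then for every $B$ there is a constant $C$ such that $Q_{\rm loss}(N,\varepsilon)\le CN^2\varepsilon^{-2}$ for all $N$ and all $\varepsilon\le1$.*

*(ii) Otherwise there are $B$ and $C$, depending only on $l$, such that*
$$Q_{\rm loss}(N,\varepsilon)\ge\Big(\frac N{Ck}\Big)^{k/4}\qquad\text{for }k\ge1,\quad N\ge Ck,\quad\varepsilon\le\exp(-C2^k).$$

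*(iii) Under Assumption 2.1, the bound in (ii) holds for $Q_{\rm risk}$, with $B$ and $C$ depending only on $l$ and $x_0$.*

*Proof.* For (i), affine terms only require an estimate of $\mathbb EH$, so let $l(x)=x^2$. Orthogonal projection gives
$$\varphi_H(0)=\mathbb EH^2-\sum_{t=1}^N\mathbb E\big[\mathbb E[H\xi_t\mid\mathcal F_{t-1}]^2\big].$$
Choose $t$ uniformly. Draw two paths that agree before date $t$ and are independent from that date on, and mark the second with primes. Then $H^2-NHH'\xi_t\xi_t'$ is an unbiased estimator, bounded in absolute value by $(N+1)B^2$. Averaging independent copies proves (i).

Part (ii) follows from Proposition 2.4 and Lemma 3.2. So does (iii), because no polynomial of degree at most two satisfies Assumption 2.1. $\square$

For power losses we also bound the cost of trading. A *hedging procedure* observes a uniformly random path date by date and chooses each position before the next date is revealed. It may randomize, and it may evaluate $H$ at any paths along the way.

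**Theorem 3.4.** *Let $l(x)=x_+^p$ with $p\ge1$. Let $k\ge1$ and $\delta_k=2^{-(p+2)k}$.*

*(i) There is an absolute constant $C$ such that, for $B=1$, $N\ge Ck$ and $\varepsilon<\delta_k/2$,*
$$Q_{\rm loss}(N,\varepsilon)\ge\Big(\frac N{Ck}\Big)^{k/4}.$$

*(ii) If $x_0>0$, the same bound holds for $Q_{\rm risk}$ when $N\ge Ck$ and $\varepsilon\le c\,\delta_k$, with $B,c,C$ depending only on $p$ and $x_0$.*

*(iii) Let $C$ be as in (i) and $N\ge Ck$. Consider a hedging procedure that always has $|G|\le K$ and makes at most $q$ evaluations in total, where*
$$q+1\le\frac{\delta_k}{(K+1)^p}\Big(\frac N{Ck}\Big)^{k/4}.$$
*Then there is a $\{0,1\}$-valued claim $H$ such that some gain $G^*$ satisfies $2^{-k}-H+G^*\le0$ on every path, while the procedure has*
$$\mathbb E\,(2^{-k}-H+G)_+^p\ge\delta_k/2 .$$

*Proof.* Parts (i) and (ii) follow from Proposition 2.2 and Lemma 3.2. In (i) the claims presented are $H-2^{-k}$, so $B=1$ suffices.

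For (iii), run the procedure, evaluate $H$ on the realized path, and output the loss. This is an algorithm with at most $q+1$ queries and with output in $[0,(K+1)^p]$. Once the claim and the internal randomness are fixed, the positions are predictable. The mean output under $P_1^k$ is therefore at least $\delta_k$.

By Proposition 3.1 and (8), the mean output under $P_0^k$ is at least
$$\delta_k-(K+1)^p\gamma(q+1)\ge2\delta_k/3 .$$
Some claim in the support of $P_0^k$ has at least this expected loss. Proposition 2.2 provides $G^*$ for that claim. $\square$

The following benchmark is proved in the appendix.

**Proposition 3.5.** *Let $l(x)=e^{\lambda x}$ with $\lambda>0$. For every $B$ there is a constant $C=C(\lambda,B)$ such that, for all $N$ and all $\varepsilon\le1/16$,*
$$Q_{\rm risk}(N,\varepsilon)\le(N/\varepsilon)^{C\log\log(1/\varepsilon)}.$$

## 4 Examples and scope

### 4.1 Quadratic, entropic and power losses

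Take $\varepsilon=1/N$, with $B$ as in the theorems, and choose the largest admissible $k$. As $N\to\infty$, the number of evaluations obeys the following bounds.

| Criterion | Lower bound | Upper bound |
|---|---|---|
| Quadratic hedging error | — | $CN^4$ |
| Entropic risk | $N^{c\log\log N}$ | $N^{C\log\log N}$ |
| Shortfall risk for $x_+^p$, $x_0>0$ | $N^{(1-o(1))\log_2N/(4p+8)}$ | only the trivial $4^N$ |

The three power losses in [8, Section 4] are therefore harder than the exponential loss by a superpolynomial factor, whatever algorithm is used.

Long horizons are not needed for power losses. With $N=\lceil\log^2(1/\varepsilon)\rceil$, Theorem 3.4 gives
$$Q_{\rm risk}(N,\varepsilon)\ge\varepsilon^{-c\log\log(1/\varepsilon)}$$
for small $\varepsilon$. We do not know whether $\log(1/\varepsilon)$ is the exact order of the exponent of $N$ for these losses.

### 4.2 Relation to the assumptions of [8]

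**Remark 4.1.** The claims can be written as European claims in a Markov model. Encode $(\xi_t,\zeta_t)$ by a digit $d_t\in\{0,1,2,3\}$, and set $Z_0=0$ and $Z_t=(Z_{t-1}+d_t)/4$. Then $Z_N$ determines the path, so every claim is a function of $Z_N$. That function is very irregular. Our bounds say nothing against quantization for regular payoffs in a fixed dimension. They show that boundedness and the Markov property alone are not enough.

**Remark 4.2.** The existence theorem of [8] assumes continuous conditional laws for the price increments. This does not remove the obstruction to estimation. Replace the return $\sigma\xi_t$ by $\sigma(\xi_t+\kappa U_t)$, where the $U_t$ are independent uniform variables on $[-1,1]$, independent of the signs. Keep the same claims.

Backward induction and Jensen's inequality show that the Bellman functions can only increase. Using a fixed nearly optimal strategy shows that they converge to the original ones as $\kappa\to0$. By (1), the minimal risks converge too. Only finitely many claims are involved. The lower bounds on $Q_{\rm loss}$ and $Q_{\rm risk}$ therefore persist, with the accuracy threshold halved, once $\kappa$ is small enough in terms of $N$, $k$, $l$ and $x_0$.

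## 5 Appendix

### 5.1 Proof of Proposition 3.5

By scaling we may take $\lambda=1$. For a function $Y$ on histories, put
$$M_Y(u,\xi)=\tfrac12\sum_\zeta e^{Y(u,\xi,\zeta)},\qquad \mathcal GY(u)=\tfrac12\sum_\xi\log M_Y(u,\xi).$$
The operator $\mathcal G$ is monotone and commutes with the addition of constants. Let $Y^*=-H$ at maturity and $Y^*=\mathcal GY^*$ at earlier dates. Since
$$\inf_\vartheta\tfrac12\big(e^\vartheta A+e^{-\vartheta}A'\big)=\sqrt{AA'},$$
dynamic programming gives $\rho^*(H)=Y^*(\varnothing)-x_0$. This is the recursion of [14].

Let $\mathbb Q^Y$ be the law under which each $\xi$ is conditionally fair and $\zeta$ is then chosen with probability $R/2$, where $R=e^{Y(u,\xi,\zeta)}/M_Y(u,\xi)$. Define
$$\mathcal NY(u)=\mathbb E^{\mathbb Q^Y}_u\Big[-H-\sum_{t>|u|}\log R_t\Big]. \tag{9}$$
Call a function $Y$ a *subsolution* if $Y=-H$ at maturity and $Y\le\mathcal GY$ earlier. Every subsolution is at most $Y^*$. By Jensen's inequality, $\mathcal NY$ is a subsolution for every $Y$.

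*Step 1: one iteration.* Let $Y$ be a subsolution, let $d=\max(Y^*-Y)$, and suppose that $|\widetilde Y-Y|\le\eta$ everywhere. We claim that
$$\max(Y^*-\mathcal N\widetilde Y)\le g(d)+(2N+2)\eta,\qquad g(d)=d-1+e^{-d}. \tag{10}$$

Put $\Delta=Y^*-\widetilde Y$ and $\bar d=d+\eta$, so that $-\eta\le\Delta\le\bar d$. The function $f(x)=x-e^{x-\bar d}$ is concave, with $0\le f'\le1$ on $(-\infty,\bar d]$. Let $R$ and $R^*$ be the densities associated with $\widetilde Y$ and $Y^*$. Expectations below are under $\mathbb Q^{\widetilde Y}$.

At a history $u$, set $m_\xi=\log(M_{Y^*}/M_{\widetilde Y})(u,\xi)\le\bar d$, and let $u'$ be the next history. Then $\log(R/R^*)=m_\xi-\Delta(u')$. The identity $\mathbb E[R^*/R\mid u,\xi]=1$ gives $\mathbb E[e^{\Delta(u')}\mid u,\xi]=e^{m_\xi}$. Hence
$$\mathbb E\big[f(\Delta(u'))+\log(R/R^*)\mid u,\xi\big]=f(m_\xi).$$
Because $Y$ is a subsolution,
$$\tfrac12\sum_\xi m_\xi=Y^*(u)-\mathcal G\widetilde Y(u)\le\Delta(u)+2\eta.$$
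By concavity, the average of $f(m_\xi)$ is therefore at most $f(\Delta(u))+2\eta$. Summing over dates yields
$$\mathbb E_u\sum_{t>|u|}\log(R_t/R_t^*)\le f(\bar d)-f(-\eta)+2N\eta\le g(d)+(2N+2)\eta.$$

The signs $\xi_t$ are conditionally fair, so $\mathbb E_u\sum_{t>|u|}\log R_t^*$ telescopes to $\mathbb E_u[-H]-Y^*(u)$. The left side above thus equals $Y^*(u)-\mathcal N\widetilde Y(u)$, which proves (10).

*Step 2: the number of iterations.* The function $g$ is increasing and $1$-Lipschitz on $[0,\infty)$, with $g(d)\le d$. It satisfies $g(d)\le d-1/2$ for $d\ge1$, and $g(d)\le d^2/2$ for all $d\ge0$. So its $L$-th iterate at $2B$ is at most $\varepsilon/2$ for some $L\le C\log\log(1/\varepsilon)$. Put
$$\eta=\frac{\varepsilon}{2(L+1)(2N+2)}.$$

Start from $\widetilde Y_{-1}=0$. For $0\le i\le L$, let $Y_i=\mathcal N\widetilde Y_{i-1}$, and suppose that $|\widetilde Y_i-Y_i|\le\eta$ everywhere. Since $\max(Y^*-Y_0)\le2B$, repeated use of (10) gives $|\widetilde Y_L-Y^*|\le\varepsilon$. It also gives $|\widetilde Y_i|\le3B+1$ at each stage.

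*Step 3: simulation.* Define $\widetilde Y_i(u)$ as the average of $m$ independent samples of the bracket in (9), taken with $Y=\widetilde Y_{i-1}$. If the earlier stages are accurate, these samples are bounded by $CN$. There are fewer than $2\cdot4^N$ histories. With $m=\lceil C(L+1)N^3\eta^{-2}\rceil$, Hoeffding's inequality and a union bound make every stage accurate at every history, with probability at least $2/3$.

Only the values needed for $\widetilde Y_L(\varnothing)$ are actually computed, and they are stored for reuse. One sample requires one evaluation of $H$ and at most $2N$ values of the preceding stage. The total number of evaluations is at most
$$\big(m(2N+1)\big)^{L+1}\le(N/\varepsilon)^{C\log\log(1/\varepsilon)}.\qquad\square$$
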